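# A LONG-STEP WEIGHTED-PATH-FOLLOWING METHOD FOR MONOTONE LINEAR COMPLEMENTARITY PROBLEMS WITH A DOMINANT PLUS LOW-RANK MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Achache's weighted-path-following method solves a monotone linear complementarity problem (LCP) of order $n$ in $O(\sqrt{\sigma_cn}\,\ln((x^0)^Ty^0/\epsilon))$ iterations, where $\sigma_c$ measures the imbalance of the strictly feasible starting point. Suppose that a matrix $B$ with a positive semidefinite comparison matrix is supplied, and that the matrix $M$ of the problem satisfies $\operatorname{rank}(M-B)\le k$. We prove that the factor $\sqrt{\sigma_cn}$ can then be replaced by $\sqrt{k+1}$, up to a power of $\ln n$ and a logarithmic dependence on $\sigma_c$. An iteration solves one linear system with $O(k+1)$ right-hand sides, in exact real arithmetic. Neither matrix has to be symmetric, and no condition number enters the bound.

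*Key words and phrases.* Linear complementarity problem, weighted path, comparison matrix, low-rank perturbation, Gaussian smoothing.

## 1. Introduction

Weighted-path-following methods steer the products $x_iy_i$ along a sequence of target vectors. Extending a method of Darvay [8], Achache [1, Theorem 5.6] obtained the iteration bound

$$\Big\lceil \tfrac52\sqrt{\sigma_c(w^0)\,n}\;\ln\frac{(x^0)^Ty^0}{\epsilon}\Big\rceil,\qquad w^0=\sqrt{x^0y^0},\quad \sigma_c(w)=\frac{\max(w^2)}{\min(w^2)},$$

for the monotone LCP. A better choice of targets makes the dependence on $\sigma_c$ logarithmic [10]. The factor $\sqrt n$ goes back to [11] and is still present in the recent bounds of [14].

Smaller factors are known in two unrelated situations. For linear programs, Lee and Sidford [13] replace $n$ by the rank of the constraint matrix, up to logarithms. For symmetric M-matrices, Vladu [16] obtains the factor $n^{1/3}$. Other results [6, 9, 17] reduce the arithmetic cost for Laplacians, for projective LCPs and for linear programs.

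We treat matrices that are the sum of a part of each kind. Call $B$ *dominant* if its comparison matrix is positive semidefinite. We prove (Theorem 5.8) that if $M$ is positive semidefinite, a strictly feasible point is known, and a dominant $B$ with $\operatorname{rank}(M-B)\le k$ is given, then

$$O\Big(\sqrt{k+1}\;\ln^{26}(2n)\,\Big(1+\ln\frac{\sigma_c(w^0)\,(x^0)^Ty^0}{\epsilon}\Big)\Big) \tag{1}$$

iterations suffice. An iteration has the form of one Newton step computed by Woodbury's formula; Section 2 gives the exact definition.

For example, consider minimizing over $x\ge0$ a convex quadratic with a diagonally dominant Hessian, subject to $r$ arbitrary linear inequalities. Here $k\le2r$. The same holds for a monotone matrix that becomes dominant when $r$ rows and the corresponding columns are deleted. For such problems we know of no earlier bound of order $\sqrt r$ up to logarithms.

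Every monotone LCP is covered, by taking $B=0$ and $k=n$. However, (1) improves on $\sqrt n$ only when $k=o(n/\ln^{52}n)$. The exponent 26 has not been optimized, and we make no claim of practical efficiency.

The contribution is the joint statement, rather than the extreme cases $B=0$ and $k=0$. Eliminating the dominant part leaves a nonsmooth monotone equation in $O(k)$ unknowns, on which a cutting-plane method spends order $k$ evaluations. The argument of [13] does not apply directly either, since $B$ may have full rank. Our remedy is to carry $O(k+1)$ columns of sensitivities along with the iterate, and to let their row norms be the widths of a Gaussian smoothing. The Jacobian of the reduced equation then becomes a part of its own value, and this controls its variation.

Several ideas are borrowed. Weights given by leverage scores come from [13], and smoothing by a density from [5]. Gaussian extensions of monotone maps with well-conditioned Jacobians appear in [12], and similar equations for means and variances appear in [15]. Maximum-norm Newton steps for diagonally dominant Hessians are used in [7].

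Section 2 states the problem. Section 3 studies the target point of a long step and its smoothing. Section 4 gives the directions and the algorithm, Section 5 contains the analysis, and Section 6 concludes.

### 1.1. Notations

Products, quotients, roots and maxima of vectors are componentwise, and $e$ is the vector of ones. We put $A^s=(A+A^T)/2$ and call $A$ positive semidefinite (PSD) if $A^s\succeq0$. The comparison matrix $\mathcal C(B)$ has diagonal entries $B_{ii}$ and off-diagonal entries $-|B_{ij}|$. Since $h^TBh\ge|h|^T\mathcal C(B)|h|$, a dominant matrix is PSD. A matrix with nonpositive off-diagonal entries and positive definite symmetric part has a nonnegative inverse [3, Chapter 6].

The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean for vectors and Frobenius for matrices. The spectral norm is $\|\cdot\|_2$, and $\|V\|_H=\|H^{1/2}V\|$ for $H\succ0$. The $i$-th row of $V$ is $V_i$. Blocks are placed side by side in $(a,b)$ and stacked in $(a;b)$. The standard normal distribution function is $\Phi$. We fix

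$$\eta=(128n)^{-3},\qquad L=\ln(1/\eta),\qquad T=4\sqrt L,\qquad K=24(1+T)^4=O(L^2).$$

Then $K\le\eta^{-2}$, $\Phi'(T)\le\eta^8$ and $(1+T)\Phi'(T)\le\eta^7$.

## 2. The problem and the assumptions

We seek $x,y\ge0$ with $y=Mx+q$ and $x^Ty=0$. Let $\mathcal F^0=\{(x,y):y=Mx+q,\ x>0,\ y>0\}$.

**Assumption 1.** A point $(x^0,y^0)\in\mathcal F^0$ is given.

**Assumption 2.** $M$ is PSD, and a dominant $B$ with $\operatorname{rank}(M-B)\le k\le n$ is given.

An *iteration* solves one system with matrix $B+D$ or $\mathcal C(B)+D$, where $D$ is positive diagonal, and with at most $4k+2$ right-hand sides. It may also multiply $O(k+1)$ vectors by $B$ and perform $O(n(k+1)^2+n\ln(2n))$ further operations. Arithmetic is exact. Square roots, $\exp$, $\ln$ and $\Phi$ count as operations.

The difference $M-B$ need not be PSD. The following bordering, computed once in $O(n^3)$ operations, removes this difficulty.

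**Lemma 2.1.** *There is a PSD matrix $N_0=\begin{pmatrix}B&E_0\\F_0&G_0\end{pmatrix}$, with $G_0$ nonsingular of order $m$, $1\le m\le\min(4k,2n)+1$, such that $M=B-E_0G_0^{-1}F_0$. Moreover, $E_0\xi=0$ and $\xi^TG_0\xi=0$ together imply $\xi=0$.*

**Proof.** Let $C=M-B$. Define the symmetric matrix $Q$, a shorted operator [2], by
$$x^TQx=\min_{h\in\ker C^s}(x+h)^TB(x+h).$$
Then $0\preceq Q\preceq B^s$, and the range of $Q$ lies in that of $C^s$. Also $x^T(C+Q)x=\min_{h\in\ker C^s}(x+h)^TM(x+h)\ge0$. So $Q$ and $C+Q$ are PSD and have rank at most $2k$.

A PSD matrix has the same kernel as its transpose. Hence $C+Q=UC_0U^T$, where $U$ has orthonormal columns and $C_0$ is nonsingular and PSD. Write $Q=VV^T$, appending a zero column so that $V$ is not empty. Put
$$E_0=(U,V),\qquad F_0=(-U,V)^T,\qquad G_0=\operatorname{diag}(C_0^{-1},I).$$
Then $B-E_0G_0^{-1}F_0=M$. The quadratic form of $N_0$ is
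$$x^T(B-Q)x+\xi_1^TC_0^{-1}\xi_1+\|V^Tx+\xi_2\|^2\ge0.$$
Finally, $\xi^TG_0\xi=0$ gives $\xi_2=0$, and then $E_0\xi=0$ gives $\xi_1=0$. ■

## 3. Existence and uniqueness of the target point and of its smoothing

Let $(x,y)\in\mathcal F^0$ and $v=\sqrt{xy}$. The target of the next long step is

$$w=\max(v,\,2\min(v)e)\ \ \text{if }\sigma_c(v)>4,\qquad w=\tfrac12\min(v)e\ \ \text{otherwise}. \tag{2}$$

We rescale the variables by $\sqrt{x/y}$, by its inverse, and by a common constant. This multiplies $M$ and $B$ on both sides by one positive diagonal matrix, and preserves Assumption 2, Lemma 2.1 and the form of an iteration. So we may suppose that $x=y=v$ and $\min(v)=1$. For each $i$, either $w_i=v_i$, or else $v_i\le2$ and $w_i\in\{\frac12,2\}$.

Let $j_0=\lceil\log_2(64n)\rceil$. We replace the hyperbola $x_iy_i=w_i^2$ by a curve $\Gamma_i$:

- If $v_i>10\sqrt n$, then $\Gamma_i$ is the line $x_i+y_i=2v_i$.
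- Otherwise, $\Gamma_i$ is the polygonal line through the points $(2^jw_i,2^{-j}w_i)$, $|j|\le j_0$, with its two extreme edges prolonged to infinity.

Each $\Gamma_i$ is the graph of a convex function with slopes in $[-1/(2\eta),-2\eta]$.

**Proposition 3.1.** *There is exactly one pair $(x^*,y^*)$ with $y^*=Mx^*+q$ and $(x_i^*,y_i^*)\in\Gamma_i$ for all $i$. Every pair $(x^+,y^+)$ whose coordinates differ from those of $(x^*,y^*)$ by at most $\eta$ is positive and satisfies*

$$0.9\,w^2\le x^+y^+\le1.2\,w^2. \tag{3}$$

**Proof.** The conditions say that $x^*$ is a zero of a continuous strongly monotone map on $\mathbb R^n$. This gives existence and uniqueness.

Put $\pi_i=(x_i^*-v_i)(y_i^*-v_i)$, so that $\sum\pi_i\ge0$. On a prolonged part of a polygon, one coordinate is at least $16nv_i$ and the other is at most $v_i/2$. There $\pi_i<-5n$. On the remaining part, both coordinates are at least $1/(256n)$ and their product lies in $[w_i^2,\frac98w_i^2]$.

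If $w_i=v_i$, the curve is decreasing and passes through $(v_i,v_i)$, so $\pi_i\le0$. Otherwise $\pi_i\le\max(\frac98w_i^2,v_i^2)\le5$. Hence $\pi_i\ge-5n$ for every $i$, which excludes the prolonged parts. On a line, $x_i^*y_i^*=v_i^2+\pi_i\in[0.95v_i^2,v_i^2]$, and both coordinates exceed 1. Finally, a change of size $\eta$ alters each coordinate by less than $0.1\%$. ■

We use the unknown $u=\Delta x+\eta\Delta y$, where $\Delta x=x^+-v$ and $\Delta y=y^+-v$. This keeps $\|B\|$ out of the bound. In these coordinates $\Gamma_i$ has the equation $\Delta y_i=f_i-\beta_i(u_i)$, where

$$\beta_i(u)=b_iu+\sum_ja_{ij}\min(0,u-\omega_{ij}).$$

The sum has $O(L)$ terms. The bounds on the slopes and on the vertices give

$$b_i\ge\eta,\quad a_{ij}\ge0,\quad b_i+\sum_ja_{ij}\le1/\eta,\quad|\omega_{ij}|\le1/\eta,\quad\|f\|\le\eta^{-3}.$$

Let $N=\begin{pmatrix}A&E\\F&G\end{pmatrix}$, where
$$A=B(I+\eta B)^{-1},\quad E=(I+\eta B)^{-1}E_0,\quad F=F_0(I+\eta B)^{-1},\quad G=G_0-\eta FE_0.$$
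Then

$$N_0(\Delta x;\xi)=(\Delta y;\zeta)\iff N(\Delta x+\eta\Delta y;\xi)=(\Delta y;\zeta). \tag{4}$$

Here $\zeta=0$ implies $\Delta y=M\Delta x$. So the target point gives a solution $(u^*,\xi^*)$ of

$$Au+E\xi+\beta(u)=f,\qquad Fu+G\xi=0. \tag{5}$$

**Lemma 3.2.**

1. *$N$ is PSD and $\|A\|_2\le1/\eta$. For every positive diagonal $D$, the matrix $S=G-F(A+D)^{-1}E$ has $S^s\succ0$.*
2. *One iteration gives $p>0$ with $\|p\|=1$, $\min(p)\ge\eta^5$ and $\mathcal C(A)p\ge-\frac{\eta}{4K}p$.*
3. *If $\|u-u^*\|\le\eta^2$, then $x^+=v+(I+\eta M)^{-1}u$ and $y^+=Mx^++q$ are positive and satisfy (3).*

**Proof.** 1) In (4) we have $u^T\Delta y+\xi^T\zeta=\Delta x^T\Delta y+\xi^T\zeta+\eta\|\Delta y\|^2\ge0$. Taking $\xi=0$ gives $u^TAu\ge\eta\|Au\|^2$, hence the norm bound.

For $u=-(A+D)^{-1}E\xi$ we have $\Delta y=-Du$, $\zeta=S\xi$ and $\xi^TS\xi\ge u^TDu$. If $\xi^TS\xi=0$, then $u=\Delta y=\Delta x=0$. Thus $E_0\xi=0$ and $\xi^TG_0\xi=0$, so $\xi=0$.

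2) The equation $(I+\eta B)h=r$ implies $(I+\eta\,\mathcal C(B))|h|\le|r|$. Hence $|(I+\eta B)^{-1}|\le(I+\eta\,\mathcal C(B))^{-1}$ entrywise. Since $A=\eta^{-1}(I-(I+\eta B)^{-1})$, we obtain entrywise
$$\mathcal C(A)\ge A^\sharp:=\eta^{-1}\big(I-(I+\eta\,\mathcal C(B))^{-1}\big).$$
The matrix $A^\sharp$ is PSD, has nonpositive off-diagonal entries, and has spectral norm at most $1/\eta$. So $(A^\sharp+\frac\eta{4K}I)^{-1}e$ has entries at least $\eta/2$ and norm at most $4K\sqrt n/\eta$. Normalize this vector.

3) Use $\|(I+\eta M)^{-1}\|_2\le1$, $\|M(I+\eta M)^{-1}\|_2\le1/\eta$ and Proposition 3.1. ■

Since $(A+D)(I+\eta B)=(I+\eta D)B+D$, a solve with $A+D$ is one iteration. The same identity for $A^\sharp$ justifies the cost in statement 2. A multiplication by $A$ is one iteration, and so is a solve with $I+\eta M$, by Woodbury's formula.

We now smooth $\beta_i$ and drop the index $i$. For $z=(u,X)\in\mathbb R\times\mathbb R^m$, $\rho>0$ and $0\le\alpha\le1$, put

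$$\tau=\sqrt{\|X\|^2+\rho^2},\qquad t_j=\frac{\omega_j-u-T\rho}{\tau},\qquad c_j=\tau\Phi'(t_j)+(\omega_j-T\rho)\Phi(t_j),$$

$$d=b+\alpha\sum_ja_j\Phi(t_j),\qquad c=\alpha\sum_ja_jc_j,\qquad \phi(z)=(du-c,\;dX). \tag{6}$$

Note that $\eta\le d\le1/\eta$.

**Lemma 3.3.**

1. *The Jacobian $\phi'(z)$ is symmetric, with eigenvalues in $[\max(\eta,d/K),\,Kd]$.*
2. *$\|\partial_\rho\phi\|\le Kd$ and $\|\nabla_z\ln d\|\le K/\rho$.*
3. *$|c|\le d(K\tau+1/\eta)$ and $(\alpha+\eta^2)\|\partial_\alpha\phi\|\le d(\|z\|+K\tau+1/\eta)$.*
4. *$\|\phi(0)\|\le\eta^{-2}+\eta^7\rho$. If $\alpha=1$, then $|du-c-\beta(u)|\le K\tau/\eta$.*

**Proof.** Let $\chi$ be a standard Gaussian vector in $\mathbb R^{m+1}$. For $\hat X\ne0$ and $t=-u/\|\hat X\|$, direct integration gives
$$\psi(u,\hat X):=\mathbb E\big[\min(0,u+\hat X^T\chi)\,(1,\chi)\big]=\big(u\Phi(t)-\|\hat X\|\Phi'(t),\ \Phi(t)\hat X\big).$$
Thus $\phi(z)-bz$ consists of the first $1+m$ coordinates of $\alpha\sum_ja_j\psi(u-\omega_j+T\rho,X,\rho)$.

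Rotate so that $\hat X$ points along the first axis. The Jacobian $\psi'$ is then the direct sum of $\Phi(t)I$ and the $2\times2$ matrix of moments $\mathbb E[\mathbf 1_{\chi_1<t}\,\chi_1^{r+r'}]$, $r,r'\in\{0,1\}$. With $\ell=1+T$, we claim that

$$(\Phi(t)/K-\eta^7)I\preceq\psi'\preceq(2\ell^2\Phi(t)+\eta^7)I,\qquad(1+|t|)\Phi'(t)\le\ell^2\Phi(t)+\eta^7. \tag{7}$$

For $|t|\ge T$ we have $(1+|t|)\Phi'(t)\le\eta^7$. If $t\le-T$, the trace of the moment matrix is $2\Phi(t)+|t|\Phi'(t)\le(1+|t|)\Phi'(t)$, and (7) follows.

Let $t\ge-T$. We use Mills' inequality, $\Phi'(t)\le(1+|t|)\Phi(t)$ for $t\le0$ [4]. It shows that the density of $\chi_1$ conditioned on $\chi_1<t$ is at most $\ell$. This gives the second part of (7) for $|t|\le T$. It also shows that the conditional variance is at least $1/(12\ell^2)$. The moment matrix divided by $\Phi(t)$ has this variance as its determinant, and its trace is $2-t\Phi'(t)/\Phi(t)\le2\ell^2$. So its eigenvalues lie in $[1/K,2\ell^2]$, which proves (7).

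Now sum (7) with the weights $\alpha a_j$. The error terms total at most $\eta^6\le b/2$. This gives statement 1, as well as
$$\alpha\sum a_j\|\psi'\|_2\le2\ell^2d,\qquad\alpha\sum a_j(1+|t_j|)\Phi'(t_j)\le\ell^2d.$$
Statement 2 follows from these, since $\|\nabla_zt_j\|\le(1+|t_j|)/\tau$.

Since $\eta^2\sum a_j\le b$, we also have $(\alpha+\eta^2)\sum a_j\Phi(t_j)\le d$ and $(\alpha+\eta^2)\sum a_j\Phi'(t_j)\le2\ell^2d$. These give statement 3.

For statement 4, the first coordinate of $\phi$ is $bu+\alpha\sum a_j\,\mathbb E\min(0,u-\omega_j+T\rho+\tau\chi_1)$. The function $\min(0,\cdot)$ is 1-Lipschitz, and $|\mathbb E\min(0,T+\chi_1)|\le\Phi'(T)$. ■

For $Z=(u,X)\in\mathbb R^{n\times(1+m)}$ and $s>0$, we apply (6) to row $i$ with $\rho_i=sp_i$. The result is denoted by $\phi_s(Z)$, and $D=\operatorname{diag}(d)$. The Jacobian $\mathcal J$ of $\phi_s$ acts on each row separately. By Lemma 3.3, the map $Z\mapsto AZ+\phi_s(Z)$ is smooth and strongly monotone. Together with the implicit function theorem, this gives the following.

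**Proposition 3.4.** *For every $W$, the equation*

$$AZ+\phi_s(Z)=W \tag{8}$$

*has exactly one solution, which depends smoothly on $(W,s,\alpha)$.*

## 4. The search directions and the algorithm

Fix $s_*=\eta^7$. For $\Omega=(\xi,\Xi)\in\mathbb R^{m\times(1+m)}$, let $Z=(u,X)$ solve (8) with $s=s_*$ and $W=(f,0)-E\Omega$. Put $Y=FZ+G\Omega$. The last $m$ columns of (8) read $(A+D)X+E\Xi=0$. Therefore

$$Y=(\zeta,\;S\Xi),\qquad\zeta=Fu+G\xi,\qquad S=G-F(A+D)^{-1}E. \tag{9}$$

We follow the path defined by $\zeta=0$ and $\Xi^TS^s\Xi=\mu I$. Write

$$(g,P)=\Xi^TY/\mu,\qquad R=P^s-I,\qquad\Lambda=P-P^s. \tag{10}$$

The proximity measure is $\delta=\delta(\Omega,\alpha,\mu)=\|(g,R)\|$. If $\delta<1$, then $\Xi$ is nonsingular. The search direction is $\Xi\Delta$, where

$$\Delta=(\Delta_0,\Delta_1),\qquad\Delta_0=-(\lambda I+\Lambda)^{-1}g,\qquad\Delta_1=-R/(1+\lambda). \tag{11}$$

The parameters are

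$$\lambda=200K^3,\quad\gamma=\frac1{16K\lambda},\quad\delta_0=\frac1{512K},\quad\nu=\frac{\gamma\delta_0}8,\quad\theta=\frac{\gamma\delta_0}{18K^2\sqrt m},\quad\mu_0=\eta^{-7}.$$

Equation (8) is solved by steps of the form

$$Z:=Z-(A+2KD)^{-1}\big(AZ+\phi_s(Z)-W\big), \tag{12}$$

where $D$ is evaluated at the current $Z$ and $s$.

**Procedure Inner$(W,\alpha,\epsilon_1)$.**

1. Set $Z:=0$ and $s:=8K\eta^{-6}(\eta^{-2}+\|W\|)$.
2. While $s>s_*$, apply (12) and set $s:=\max\{s_*,(1-1/(40K^5))s\}$.
3. Apply (12) another $\lceil8K^2\ln(1/\epsilon_1)\rceil$ times, and return $Z$.

**Algorithm 4.1.** Set $(x,y):=(x^0,y^0)$. While $x^Ty>\epsilon$, perform the following long step.

1. Choose $w$ by (2), rescale, and form (5) and $p$.
2. Set $\alpha:=0$ and $\mu:=\mu_0$. Choose $\Omega$ with $\delta=0$.
3. While $\mu>\eta^{16}$:
   - Set $\tilde Z:=\text{Inner}((f,0)-E\Omega,\alpha,\epsilon_1)$, with $\epsilon_1=\min\{\eta^2/2,\ \nu\mu/(1+\|\Xi^TF\|)\}$.
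   - Compute $\Delta$ from (10) and (11), with $F\tilde Z+G\Omega$ in place of $Y$. Set $\Omega:=\Omega+\Xi\Delta$.
   - If $\alpha<1$, set $\alpha:=\min\{1,(\alpha+\eta^2)\exp(\theta)-\eta^2\}$. Otherwise set $\mu:=(1-\theta)\mu$.
4. Let $u$ be the first column of $\text{Inner}((f,0)-E\Omega,1,\eta^2/2)$. Replace $(x,y)$ by the pair of Lemma 3.2(3), and undo the scaling.

In step 2 we have $D=\operatorname{diag}(b)$ and $\phi_s$ is linear. So $\xi$ comes from a linear system, and $\Xi$ from a Cholesky factor of $S^s$. This takes $O(1)$ iterations.

## 5. The convergence and complexity analysis

We begin with the inner procedure, the only place where dominance is needed. Put $\|V\|_p=\max_i\|V_i\|/p_i$, so that $\|V\|\le\|V\|_p$.

**Lemma 5.1.** *Let $d_i\ge\eta$ and $\kappa\ge1/K$. Let $\mathcal K$ multiply row $i$ by a symmetric matrix with eigenvalues at least $\kappa d_i$. If $(A+\mathcal K)V=r$ and $\|r_i\|\le\varrho\,d_ip_i$ for all $i$, then*
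$$\|V\|_p\le\frac{\varrho}{\kappa-1/(4K)}.$$

**Proof.** Let $h=\|V\|_p>0$ be attained in row $i$. The inner product of that row of the equation with $V_i/\|V_i\|$ gives
$$\varrho\,d_ip_i\ge h\big((\mathcal C(A)p)_i+\kappa d_ip_i\big)\ge h\,(\kappa-1/(4K))\,d_ip_i.\qquad■$$

**Lemma 5.2.** *The procedure Inner returns the solution of (8) for $s=s_*$ with error at most $\epsilon_1$. If $\|W\|$ and $1/\epsilon_1$ are at most $\eta^{-O(1)}$, it takes $O(K^5L)$ iterations.*

**Proof.** Let $Z(s)$ be the exact solution and $V=Z-Z(s)$. We maintain the inequality $\|V\|_p\le s/(2K)$.

Initially $(A+\bar{\mathcal J})V=\phi_s(0)-W$, where $\bar{\mathcal J}\succeq\eta I$ is the average of the Jacobian on the segment from $Z(s)$ to $Z$. Lemma 5.1 with $d_i=\eta$ and $\kappa=1$, together with Lemma 3.3(4), gives
$$\|V\|_p\le\frac2\eta\big(\eta^7s+\eta^{-5}(\eta^{-2}+\|W\|)\big)\le\frac s{2K}.$$

Suppose that the inequality holds. By Lemma 3.3(2), each $d_i$ changes by a factor less than 2 on the segment. So the $i$-th block of $\bar{\mathcal J}$ has eigenvalues in $[d_i/(2K),2Kd_i]$. After (12), the error satisfies $(A+2KD)V^+=(2KD-\bar{\mathcal J})V$. Lemma 5.1 gives
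$$\|V^+\|_p\le\frac{2K-1/(2K)}{2K-1/(4K)}\|V\|_p\le\Big(1-\frac1{8K^2}\Big)\|V\|_p. \tag{13}$$

Differentiating (8) in $s$ and using Lemmas 3.3 and 5.1 yields $\|Z'(s)\|_p\le2K^2$. If $0\le s-s^+\le s/(40K^5)$, then
$$\Big(1-\frac1{8K^2}\Big)\frac s{2K}+2K^2(s-s^+)\le\frac{s^+}{2K}.$$
So the inequality is maintained. The final accuracy follows from (13), and the count is immediate. ■

From now on $H=S^s$ and $N_D=N+\operatorname{diag}(D,0)$. The next estimates extend to matrices column by column.

**Lemma 5.3.**

1. *$\|(A+D)^{-1}E\xi\|_D\le\|\xi\|_H$ and $\|F(A+D)^{-1}r\|_{H^{-1}}\le\|r\|_{D^{-1}}$.*
2. *$N_D$ is nonsingular, and $N_D(h;\xi)=(r;\zeta)$ implies $\|h\|_D\le\|r\|_{D^{-1}}+\|\zeta\|_{H^{-1}}$.*

**Proof.** For $h=-(A+D)^{-1}E\xi$ we have $N_D(h;\xi)=(0;S\xi)$. Hence $\|\xi\|_H^2=(h;\xi)^TN_D(h;\xi)\ge\|h\|_D^2$. The second inequality in statement 1 is the dual of the first one for $N^T$.

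Both $A+D$ and $S$ are nonsingular, so $N_D$ is. By linearity it suffices to treat two cases. If $\zeta=0$, then $\|h\|_D^2\le h^Tr$. If $r=0$, then $\|h\|_D^2\le\|\xi\|_H^2=\xi^T\zeta$. ■

The following lemma compares the derivative of $Y$ with the matrix $S$, which by (9) can be read from $Y$ itself.

**Lemma 5.4.** *Suppose that $(A+\mathcal J)\dot Z+E\dot\Omega=r$ and $\dot Y=F\dot Z+G\dot\Omega$. Then*
$$\|\dot Y-S\dot\Omega\|_{H^{-1}}\le2K\big(\|\dot\Omega\|_H+\|r\|_{D^{-1}}\big).$$
*If $r=0$, then also $\langle\dot\Omega,\dot Y\rangle\ge\|\dot\Omega\|_H^2/(4K)$.*

**Proof.** Write $\|V\|_{\mathcal J}^2=\langle V,\mathcal JV\rangle$. For $a\in[1/K,K]$ we have $|1-a|\le\sqrt{Ka}$. So Lemma 3.3(1) gives
$$\|(D-\mathcal J)V\|_{\mathcal J^{-1}}\le\sqrt K\|V\|_D,\qquad\|(D-\mathcal J)V\|_{D^{-1}}\le\sqrt K\|V\|_{\mathcal J}.$$

Let $Z^0=-(A+D)^{-1}E\dot\Omega$, so that $\|Z^0\|_D\le\|\dot\Omega\|_H$. We have
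$$(A+\mathcal J)(\dot Z-Z^0)=r+(D-\mathcal J)Z^0.$$
Pairing this with $\dot Z-Z^0$, and then adding $\|Z^0\|_{\mathcal J}\le\sqrt K\|Z^0\|_D$, gives
$$\|\dot Z\|_{\mathcal J}\le\sqrt K\big(2\|\dot\Omega\|_H+\|r\|_{D^{-1}}\big).$$
Put $r'=r+(D-\mathcal J)\dot Z$. Then $\|r'\|_{D^{-1}}\le2K(\|\dot\Omega\|_H+\|r\|_{D^{-1}})$ and $\dot Z=Z^0+(A+D)^{-1}r'$. Thus $\dot Y-S\dot\Omega=F(A+D)^{-1}r'$, and Lemma 5.3 gives the first claim.

Now let $r=0$ and $h=(\dot Z;\dot\Omega)$. Then
$$\Upsilon:=\langle\dot\Omega,\dot Y\rangle=\langle h,Nh\rangle+\|\dot Z\|_{\mathcal J}^2.$$
Consider the seminorm $\langle h,N_Dh\rangle^{1/2}$. Its value on $h$ is at most $\sqrt{K\Upsilon}$. Its value on $((A+D)^{-1}r';0)$ is at most $\|r'\|_{D^{-1}}\le\sqrt{K\Upsilon}$. On their difference $(Z^0;\dot\Omega)$ it equals $\|\dot\Omega\|_H$. The triangle inequality completes the proof. ■

Next we show that a step along (11) improves the proximity.

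**Lemma 5.5.** *Let $\delta(\Omega,\alpha,\mu)\le\delta_0$. Let $\Delta$ be computed from an approximation of $\Xi^TY/\mu$ with error at most $\nu$. Then $\delta(\Omega+\Xi\Delta,\alpha,\mu)\le(1-\gamma/2)\delta_0$.*

**Proof.** In this proof $g,P,R,\Lambda$ are the computed quantities. Since $\Lambda$ is skew-symmetric,
$$\lambda\|\Delta\|\le\|(g,R)\|\le\delta_0+\nu.$$

Along $\Omega+t\Xi\Delta$, $0\le t\le1$, put $\bar Y(t)=\Xi^TY(t)/\mu$ and $\bar S(t)=\Xi^TS(t)\Xi/\mu$, with $\Xi$ held fixed. As long as $\frac12I\preceq\bar S^s\preceq2I$, Lemma 5.4 gives

$$\|\dot{\bar Y}-\bar S\Delta\|\le4K\|\Delta\|,\qquad\langle\Delta,\dot{\bar Y}\rangle\ge\|\Delta\|^2/(8K). \tag{14}$$

By (9), the last $m$ columns of $\bar Y$ are $\bar S(I+t\Delta_1)$. So the last $m$ columns of $\dot{\bar Y}-\bar S\Delta$ are $\dot{\bar S}(I+t\Delta_1)$, and
$$\|\dot{\bar S}\|\le8K\|\Delta\|\le\tfrac14.$$
By continuity, the bounds on $\bar S^s$, and hence (14), hold on all of $[0,1]$. Moreover $\|\bar S(t)-\Lambda\|_2\le2$.

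Let $\Theta=\bar Y(1)-\bar Y(0)-\Lambda\Delta$. Integrating (14) gives $\|\Theta\|\le5K\|\Delta\|$ and $\langle\Delta,\Theta\rangle\ge\|\Delta\|^2/(8K)$. Therefore
$$\|\Theta-\lambda\Delta\|^2\le\Big(\lambda^2-\frac\lambda{4K}+25K^2\Big)\|\Delta\|^2=(1-2\gamma)\lambda^2\|\Delta\|^2.$$
Put $\Psi=(\Psi_0,\Psi_1)=\Theta-\lambda\Delta+\bar Y(0)-(g,P)$. Then
$$\|\Psi\|\le(1-\gamma)(\delta_0+\nu)+\nu\le(1-3\gamma/4)\delta_0.$$
Substituting (11) shows that
$$\bar Y(1)=\big(\Psi_0,\ \Lambda(I+\Delta_1)+I-\Delta_1+\Psi_1\big).$$

The new value of (10) is $(I+\Delta_1)\bar Y(1)$. The matrix $\Delta_1$ is symmetric, so $(I+\Delta_1)\Lambda(I+\Delta_1)$ is skew-symmetric and drops out of the proximity. Hence the new proximity is at most
$$(1+\|\Delta\|)\|\Psi\|+\|\Delta\|^2\le(1-3\gamma/4)\delta_0+8\delta_0^2/\lambda=(1-\gamma/2)\delta_0.\qquad■$$

The dimension $m$ enters through the updates of the parameters.

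**Lemma 5.6.** *If $\delta\le(1-\gamma/2)\delta_0$ before an update of $\alpha$ or $\mu$ in step 3, then $\delta\le\delta_0$ after it. Whenever $\delta\le1/2$ and $\mu\le\mu_0$, both $\|\Xi^TF\|$ and $\|(f,0)-E\Omega\|$ are at most $\eta^{-O(1)}$.*

**Proof.** Suppose that $\delta\le1/2$ and $\mu\le\mu_0$. Then $\frac\mu2I\preceq\Xi^TH\Xi\preceq\frac{3\mu}2I$. With Lemma 5.3, this gives

$$\|X\|_D^2\le\tfrac32m\mu,\qquad\|\zeta\|_{H^{-1}}\le\sqrt\mu,\qquad\|\tau\|_D\le\sqrt{2m\mu_0}. \tag{15}$$

The first column of the equations is $N_D(u;\xi)=(f+c;\zeta)$. Both $\|f\|_{D^{-1}}$ and $\|e/\eta\|_D$ are at most $\sqrt{\mu_0}$. By Lemmas 3.3(3) and 5.3,

$$\|u\|_D\le K\sqrt{2m\mu_0}+3\sqrt{\mu_0}. \tag{16}$$

Thus $Z$, and with it $(f,0)-E\Omega=AZ+\phi_{s_*}(Z)$, has norm at most $\eta^{-O(1)}$. Also $\|\Xi^TF(A+D)^{-1}D^{1/2}\|_2\le\sqrt{3\mu/2}$ by Lemma 5.3, and $\|D^{-1/2}(A+D)\|_2\le2\eta^{-3/2}$. This proves the second claim.

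While $\alpha$ is being updated, $\mu=\mu_0$. Differentiate with respect to $\ln(\alpha+\eta^2)$, keeping $\Omega$ fixed. Lemma 5.4 applies with $\dot\Omega=0$ and $r=-(\alpha+\eta^2)\partial_\alpha\phi$. As long as $\delta\le1/2$, Lemma 3.3(3), (15) and (16) give $\|r\|_{D^{-1}}\le3K\sqrt{m\mu}$. Hence $\|\Xi^T\dot Y\|/\mu\le9K^2\sqrt m$. By continuity, the update increases $\delta$ by at most $9K^2\sqrt m\,\theta=\gamma\delta_0/2$.

An update of $\mu$ replaces $(g,R)$ by $(g,R+\theta I)/(1-\theta)$. The new proximity is at most $(\delta+\theta\sqrt m)/(1-\theta)\le\delta_0$. ■

**Lemma 5.7.** *A long step takes $O(\sqrt m\,L^{26})$ iterations and returns a point of $\mathcal F^0$ that satisfies (3).*

**Proof.** By Lemma 5.2 and the choice of $\epsilon_1$, the error in $\Xi^TY/\mu$ is at most $\nu$. So Lemmas 5.5 and 5.6 maintain $\delta\le\delta_0$. The loop in step 3 runs $O(L/\theta)=O(\sqrt m\,K^7L)$ times. By Lemmas 5.2 and 5.6, each call of Inner takes $O(K^5L)$ iterations. The total is $O(\sqrt m\,K^{12}L^2)=O(\sqrt m\,L^{26})$.

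At the end, $\alpha=1$ and $\mu\le\eta^{16}$. Let $Z=(u,X)$ be the exact solution of (8), and let $(h;\xi')=N_D^{-1}(0;\zeta)$. By (15) and Lemma 5.3,
$$\|\tau\|\le\|X\|+s_*\le2\eta^7,\qquad\|h\|\le\eta^7.$$
For $u'=u-h$ we have $N(u';\xi-\xi')=(f-(du-c)+Dh;\,0)$. Subtract (5), and use that $N$ is PSD and that the slopes of $\beta$ lie in $[\eta,1/\eta]$. With Lemma 3.3(4), this gives
$$\eta\|u'-u^*\|\le\|\beta(u')-(du-c)+Dh\|\le\big(K\|\tau\|+2\|h\|\big)/\eta\le2\eta^4+2\eta^6.$$
So $\|u-u^*\|\le\eta^2/2$. The last call of Inner adds an error of at most $\eta^2/2$, and Lemma 3.2(3) applies. ■

**Theorem 5.8.** *Let $M$ be positive semidefinite and $(x^0,y^0)\in\mathcal F^0$. Let a matrix $B$ be given with $\mathcal C(B)$ positive semidefinite and $\operatorname{rank}(M-B)\le k$. Put $w^0=\sqrt{x^0y^0}$ and let $0<\epsilon<(x^0)^Ty^0$. After the bordering of Lemma 2.1, Algorithm 4.1 returns $(x,y)\in\mathcal F^0$ with $x^Ty\le\epsilon$ within*

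$$O\Big(\sqrt{k+1}\;\ln^{26}(2n)\,\Big(1+\ln\frac{\sigma_c(w^0)\,(x^0)^Ty^0}{\epsilon}\Big)\Big)$$

*iterations in the sense of Section 2. The implied constant is absolute.*

**Proof.** If $\sigma_c(v)>4$, then $\sigma_c(w)=\sigma_c(v)/4$ and $w\le2v$. By (3), the long step divides $\sigma_c$ by at least 3 and multiplies $x^Ty$ by at most 5. So there are at most $\lceil\log_3\sigma_c(w^0)\rceil$ such steps before $\sigma_c(v)\le4$.

If $\sigma_c(v)\le4$, the long step multiplies $x^Ty$ by at most $0.3$ and leaves $\sigma_c\le4/3$. All later steps are therefore of this second kind.

Hence there are $O(1+\ln(\sigma_c(w^0)(x^0)^Ty^0/\epsilon))$ long steps. Apply Lemma 5.7, with $m\le4k+1$ and $L=3\ln(128n)$. ■

## 6. Conclusion

For a monotone LCP whose matrix is within rank $k$ of a given dominant matrix, the factor $\sqrt{\sigma_cn}$ of [1] can be replaced by $\sqrt{k+1}$, up to logarithms. The dominant part is controlled in a weighted maximum norm, at a polylogarithmic cost. The low-rank part is controlled in the Euclidean norm, and its cost is the norm $\sqrt m$ of the identity matrix in Lemma 5.6.

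The result does not lower the factor $\sqrt n$ for matrices without this structure. We leave open whether the power of $\ln n$ can be made small, and whether one right-hand side per iteration is enough.

## References

[1] M. Achache (2004): A weighted-path-following method for the linear complementarity problem. *Studia Univ. Babeş-Bolyai, Informatica* **49**(1).

[2] W.N. Anderson (1971): Shorted operators. *SIAM J. Appl. Math.* **20**, 520–525.

[3] A. Berman and R.J. Plemmons (1994): *Nonnegative Matrices in the Mathematical Sciences.* SIAM, Philadelphia.

[4] Z.W. Birnbaum (1942): An inequality for Mill's ratio. *Ann. Math. Statist.* **13**, 245–246.

[5] C. Chen and O.L. Mangasarian (1996): A class of smoothing functions for nonlinear and mixed complementarity problems. *Comput. Optim. Appl.* **5**, 97–138.

[6] L. Chen, R. Peng and D. Wang (2021): $\ell_2$-norm flow diffusion in near-linear time. arXiv:2105.14629.

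[7] M.B. Cohen, A. Mądry, D. Tsipras and A. Vladu (2017): Matrix scaling and balancing via box constrained Newton's method and interior point methods. *Proc. FOCS 2017.*

[8] Zs. Darvay (2002): A weighted-path-following method for linear optimization. *Studia Univ. Babeş-Bolyai, Informatica* **47**, 3–12.

[9] G.J. Gordon (2012): Fast solutions to projective monotone linear complementarity problems. arXiv:1212.6958.

[10] B. Jansen, C. Roos, T. Terlaky and J.-Ph. Vial (1996): Primal-dual target-following algorithms for linear programming. *Ann. Oper. Res.* **62**, 197–231.

[11] M. Kojima, S. Mizuno and A. Yoshise (1989): A polynomial-time algorithm for a class of linear complementarity problems. *Math. Programming* **44**, 1–26.

[12] L.V. Kovalev and J. Onninen (2011): An $N$-dimensional version of the Beurling–Ahlfors extension. *Ann. Acad. Sci. Fenn. Math.* **36**, 321–329.

[13] Y.T. Lee and A. Sidford (2019): Solving linear programs with sqrt(rank) linear system solves. arXiv:1910.08033.

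[14] H. Ma, L.A. Végh and A. Vladu (2026): Newton steps are faster for linear complementarity problems. arXiv:2611.07815.

[15] M. Opper and C. Archambeau (2009): The variational Gaussian approximation revisited. *Neural Computation* **21**, 786–792.

[16] A. Vladu (2025): Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices. arXiv:2504.20619.

[17] *Solving linear programs in truly matrix multiplication time* (2026). arXiv:2612.24403.
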